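# A SHORT PROOF OF CONSISTENCY FOR THE SHORTEST-INTERVAL ESTIMATOR OF THE MODE

Claude

*Autonomous unpublished manuscript*

Let the mode of an absolutely continuous distribution function $F$ be estimated by a point of the shortest interval containing $r(n)+1$ of $n$ observations, where $r(n)/n\to0$ and $r(n)/\log n\to\infty$. Sager (1975) proved strong consistency assuming only that the modal set is well separated and that $F$ has a one-sided derivative, equal to the positive modal height, at one modal point. We give a short, self-contained proof of his theorem by comparing $n+1$ binomial counts with $r(n)$. Under his additional condition on the sharpness of a unique mode, the same comparison gives his convergence rates with a smaller power of the logarithm.

*Key words and phrases.* Mode, shortest interval, strong consistency, binomial tails.

## 1. Introduction

Sager (1975) showed that the shortest-interval estimator of Dalenius (1965) and Venter (1967) is strongly consistent even when the density is discontinuous. His proof compares the selected interval with a second random interval near the mode, and controls the probability content of both through gamma variables. Our aim is to prove the same theorem more simply. We fix a nonrandom length $h$ and count observations. One interval of length $h$ at the mode is very likely to hold enough of them, and it is very unlikely that any such interval far from the mode does.

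Related results have been obtained under stronger assumptions on the density. The estimator is tied to nearest neighbor density estimation (Moore and Henrichon (1969)). That approach gives consistency for uniformly continuous densities (Devroye and Wagner (1977)), and rates for locally quadratic peaks (Dasgupta and Kpotufe (2014)).

The two arguments closest to ours are the following. Pensia, Jog and Loh (2019) compare the shortest interval with a nonrandom length, for symmetric unimodal distributions, using a Vapnik–Chervonenkis type inequality. Arias-Castro, Qiao and Zheng (2021) separate the modal bin of a histogram from the distant bins by a common threshold, for compactly supported densities with a power-law peak. We show that a comparison of this kind reaches Sager's full generality and needs no empirical process theory.

The setting is Sager's. Let $F$ be an absolutely continuous distribution function, $\mu$ its probability measure, and $-\infty\le c<d\le\infty$.

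**DEFINITION 1.1.** Let $f(x)$ be the larger of the upper right and upper left derivates of $F$ at $x$, and put $f(\pm\infty)=0$.

Since $f=F'$ almost everywhere, $f$ is a density of $\mu$.

**DEFINITION 1.2.** A nonempty set $M\subset[c,d]$ is the *modal set* on $[c,d]$, with height $m\in(0,\infty]$, if $f=m$ on $M$ and

$$\sup\{f(x):x\in[c,d]\setminus U\}<m\quad\text{for every open }U\supset M. \tag{1.1}$$

An empty supremum is taken to be $0$.

Sager writes (1.1) as $f+\varepsilon\le m$ off $U$, for some $\varepsilon>0$. For $0<m<\infty$ the two definitions agree. His proof also uses $m>0$ and a strict gap below $m$, and Remark 2.2 shows that neither can be dropped.

**DEFINITION 1.3.** $F$ satisfies the *standard conditions* on $[c,d]$ if it has a modal set $M$ there, containing a point $\theta$ such that either $\theta<d$ and the right derivative of $F$ at $\theta$ equals $m$, or $\theta>c$ and the left derivative equals $m$.

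Let $X_1,\dots,X_n$ be independent observations from $F$, with order statistics $Y_1\le\dots\le Y_n$, and let $r=r(n)$ be a nonrandom positive integer. Let $I_n$ be a shortest one among the intervals $[Y_j,Y_{j+r}]$ contained in $[c,d]$. The estimator $\theta(n)$ is any point of $I_n$. If $[c,d]$ holds at most $r$ observations, $\theta(n)$ may be defined arbitrarily.

For $\delta>0$ put

$$B(\delta)=\{x\in[c,d]:\operatorname{dist}(x,M)\ge\delta\},\qquad b(\delta)=\sup_{x\in B(\delta)}f(x).$$

By (1.1), $b(\delta)<m$.

## 2. Consistency

**THEOREM 2.1** (Sager). *Let $F$ satisfy the standard conditions on $[c,d]$, with modal set $M$. Assume that*

$$r(n)/n\to0, \tag{2.1}$$

$$\sum_n n\lambda^{r(n)}<\infty\quad\text{whenever }0<\lambda<1. \tag{2.2}$$

*Then $\operatorname{dist}(\theta(n),M)\to0$ with probability one. In particular, with probability one,*

$$\inf M\le\liminf\theta(n)\le\limsup\theta(n)\le\sup M.$$

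The proof rests on one inequality for a fixed sample size.

**LEMMA 2.1.** *Let $\delta,h>0$ and $0<\varepsilon<1$. Suppose that $J\subset[c,d]$ is a nonrandom interval of length $h$ and that*

$$n\mu(J)\ge(1+\varepsilon)^2r,\qquad nh\,b(\delta)\le(1-\varepsilon)^2r. \tag{2.3}$$

*Then*

$$P[\operatorname{dist}(\theta(n),M)>\delta+h]\le(n+1)e^{-\varepsilon^2r}. \tag{2.4}$$

PROOF. Let $N$ be the number of observations in $J$, and let $N_i$ be the number of $j\ne i$ with $X_j\in B(\delta)\cap[X_i,X_i+h]$.

If $N>r$, then $I_n$ exists and has length at most $h$. If also $\operatorname{dist}(\theta(n),M)>\delta+h$, then $I_n\subset B(\delta)$, so $N_i\ge r$ when $X_i$ is the left endpoint of $I_n$. Hence the event in (2.4) is contained in

$$[N\le r]\cup[N_1\ge r]\cup\dots\cup[N_n\ge r].$$

It suffices to bound the probability of each of these events by $e^{-\varepsilon^2r}$.

By (2.3), $N$ is binomial with mean at least $(1+\varepsilon)^2r$, and, given $X_i$, $N_i$ is binomial with mean at most $(1-\varepsilon)^2r$. If $Z$ is binomial with mean $\nu$ and $z>0$, the inequality $1+x\le e^x$ gives $Ez^Z\le e^{\nu(z-1)}$ and $z^{-r}\le e^{r(1/z-1)}$. Thus

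$$Ez^{Z-r}\le\exp\{(z-1)(\nu-r/z)\}.$$

Take $z=1/(1+\varepsilon)$ for $N$ and $z=1/(1-\varepsilon)$ for $N_i$. In each case the exponent is at most $-\varepsilon^2r$, and $z^{Z-r}\ge1$ on the event in question. Markov's inequality finishes the proof. ∎

PROOF OF THEOREM 2.1. Fix $\delta>0$. Choose $a$ with $b(\delta)<a<m$, and then $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2b(\delta)\le(1-\varepsilon)^2a$. Put

$$h=\frac{(1+\varepsilon)^2r}{an},$$

which tends to $0$ by (2.1). Let $J$ be $[\theta,\theta+h]$ or $[\theta-h,\theta]$, on the side given by Definition 1.3. Then $\mu(J)/h\to m>a$. So for large $n$ we have $J\subset[c,d]$, $h\le\delta$ and $\mu(J)\ge ah$. Both inequalities in (2.3) follow, and therefore

$$P[\operatorname{dist}(\theta(n),M)>2\delta]\le(n+1)e^{-\varepsilon^2r(n)}.$$

The right side is summable by (2.2). Apply the Borel–Cantelli lemma for each of $\delta=1,\tfrac12,\tfrac13,\dots$. ∎

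**COROLLARY 2.1.** *If the assumptions of Theorem 2.1 hold with $M=\{\theta\}$, then $\theta(n)\to\theta$ almost surely.*

It may help to say why the argument is shorter than the original. Sager first proves that the probability content of random intervals holding $r+1$ observations is asymptotic to $r/n$. This requires the representation of coverages as ratios of gamma variables, with uniform bounds on both tails. Next, neither endpoint of his comparison interval is $\theta$, so a separate decomposition, his (2.9), is needed to bring in the derivative at $\theta$. Finally he passes from the average density on $I_n$ to the position of $I_n$ by a subsequence argument.

All three steps disappear here. The interval $J$ is nonrandom and has $\theta$ as an endpoint, so the derivative applies directly. The probability content of $I_n$ is never estimated, and each count is bounded on one side only.

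**REMARK 2.1.** The derivative at $\theta$ serves only to supply $J$. The theorem therefore remains true if Definition 1.3 is weakened to require a modal set whose height $m$ is the essential supremum of $f$ on $[c,d]$. Indeed, for each $a<m$ there is then a point of $(c,d)$ at which $F'$ exists and exceeds $a$, and $J$ can be placed there.

**REMARK 2.2.** Definition 1.2 excludes only cases in which the theorem can fail. If $m=0$ were allowed, we could take $F$ uniform on $[0,1]$ and $M=[c,d]=[2,3]$. Then $I_n$ never exists, and Sager's default estimate lies in $[0,1]$.

If $m=\infty$, the condition $f+\varepsilon\le m$ is vacuous and cannot replace (1.1). Take $[c,d]=[-\infty,\infty]$ and $r=\lceil n^{1/2}\rceil$. Let the density be $\frac12\log(1/x)$ on $(0,1)$, and spread mass $2^{-j}$ uniformly on $[j,j+16^{-3j}]$ for each $j\ge2$. The right derivative at $0$ is infinite, and $f$ is finite elsewhere. For $n=16^j$, the $j$th spike holds more than $r=4^j$ observations with probability tending to one, since its expected count is $8^j$. The probability that two observations in $(0,1)$ are within $n^{-3}$ of each other is at most $n^{-1}\int_0^1f^2$, which tends to $0$. Hence $P[\theta(16^j)\ge2]\to1$, although the only mode is $0$.

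## 3. Rates of convergence

We keep the assumptions of Theorem 2.1 and now let $M=\{\theta\}$. Condition (2.2) is equivalent to $r/\log n\to\infty$. Indeed, it forces $n\lambda^r<1$ eventually for each $\lambda\in(0,1)$, while $r/\log n\to\infty$ gives $n\lambda^r\le n^{-2}$ eventually.

**DEFINITION 3.1.** Let $k>0$. The mode has *order $k$* if there are $\rho>0$ and $R>1$ such that, for all small $\delta>0$, some interval $J_\delta\subset[c,d]$ of length $\delta$ satisfies

$$\inf_{x\in J_\delta}f(x)\ge(1+\rho\delta^k)\,b(R\delta). \tag{3.1}$$

This covers the three cases of Sager's Theorem 3.1. For $\theta=c$ and $\theta=d$, his hypotheses are (3.1) with $J_\delta=[c,c+\delta]$ and $J_\delta=[d-\delta,d]$, respectively. For $c<\theta<d$, he assumes that the infimum of $f$ on $[\theta-\delta,\theta+\delta]$ is at least $1+\rho\delta^k$ times its supremum on $[c,d]\setminus(\theta-R_1\delta,\theta+R_2\delta)$. This implies (3.1) with $R=\max\{R_1,R_2\}$.

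**THEOREM 3.1.** *Let the assumptions of Theorem 2.1 hold with $M=\{\theta\}$, and let the mode have order $k$. Then, with probability one,*

$$\theta(n)-\theta=O\!\left(\frac{r(n)}{n}+\Big(\frac{\log n}{r(n)}\Big)^{1/(2k)}\right). \tag{3.2}$$

PROOF. The standard conditions give $\mu([c,d])>0$, so $f$ is positive at some point of $[c,d]$ other than $\theta$. Thus there is $\beta>0$ with $\beta\le b(R\delta)<\infty$ for all small $\delta$. Put

$$\delta=\max\left\{\frac{r}{\beta n},\ \Big(\frac{75\log n}{\rho^2r}\Big)^{1/(2k)}\right\},\qquad\varepsilon=\frac{\rho\delta^k}{5},\qquad h=\frac{(1-\varepsilon)^2r}{n\,b(R\delta)}.$$

Then $\delta\to0$, $\varepsilon\to0$ and $\varepsilon^2r\ge3\log n$.

For large $n$ we have $\varepsilon\le1/10$ and $0<h\le r/(\beta n)\le\delta$. Let $J$ be a subinterval of $J_\delta$ of length $h$. By (3.1),

$$n\mu(J)\ge(1+5\varepsilon)(1-\varepsilon)^2r\ge(1+\varepsilon)^2r.$$

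The last step holds because the two coefficients of $r$ differ by $\varepsilon(1-10\varepsilon+5\varepsilon^2)\ge0$. So (2.3) holds with $R\delta$ in place of $\delta$, and Lemma 2.1 gives

$$P[\,|\theta(n)-\theta|>(R+1)\delta\,]\le(n+1)n^{-3}.$$

The Borel–Cantelli lemma yields (3.2). ∎

**REMARK 3.1.** For Sager's choice $r(n)\sim An^{2k/(1+2k)}$, $A>0$, the bound (3.2) is

$$O\big(n^{-1/(1+2k)}(\log n)^{1/(2k)}\big).$$

This implies his rate $o\big(n^{-1/(1+2k)}(\log n)^{1/k}\big)$. Taking instead $r(n)\sim An^{2k/(1+2k)}(\log n)^{1/(1+2k)}$ balances the two terms and gives $O\big((n^{-1}\log n)^{1/(1+2k)}\big)$.

## 4. Acknowledgments

The framework, the consistency theorem and the conditions behind Definition 3.1 are due to Sager (1975), who built on Venter (1967). The tools in Lemma 2.1 are also borrowed. The exponential bound is the method of Chernoff (1952). Conditioning on one observation and taking a union bound over the sample is a standard device for geometric and nearest neighbor graphs; see Penrose (2003) and Maier, Hein and von Luxburg (2009). What this note adds is the reduction of both of Sager's theorems to (2.4).
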